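\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{Lower bounds for the decoupling of many infinite server queues with Markov switching and fat tailed service times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $k$ infinite server queues with common Poisson arrivals, Markov switched batches and independent fat tailed service times of index $\alpha\in(0,1)$. We use Rabehasaina's rescaling, in which the arrival rate has order $n^\gamma$ and service times are divided by $n$. For fixed $k$ and $\gamma=\alpha$, the queues are known to become independent given the modulating chain. We let $k$ grow. For every $\gamma>0$ we find an explicit $k_n^*$ such that copies of a fixed nonzero system decouple in total variation if and only if $k=o(k_n^*)$.

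For $k=n^{\kappa+o(1)}$ such queues, with batches in $\{0,1\}$ and a common service law, we then bound the number of product measures whose mixture approximates the law of the queues given a nonzero path of the chain. This number lies between $n^{\Phi^-+o(1)}$ and $n^{\Phi^++o(1)}$, where $\Phi^-$ and $\Phi^+$ are explicit and piecewise linear in $\kappa$. Both exponents are attained. Pareto services attain $\Phi^+$, which has infinitely many phase transitions. The two exponents agree if and only if $\kappa\le\alpha+\gamma$.
\end{abstract}

\section{Introduction and notation}

\subsection{Model and related work}
In an infinite server queue nobody waits, and customers do not interact. Several such queues placed in parallel are nevertheless dependent when they share their arrival epochs. Rabehasaina \cite{R} obtained a scaling limit for fat tailed service times with two notable features. First, the queues are independent given a finite modulating chain, so the common arrival epochs leave no trace. Second, the service laws enter only through their tail index. The number of queues is fixed in \cite{R}. This paper determines how far the two features survive when it grows.

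We use the model of \cite{R}. Let $\{N_t,\ t\ge0\}$ be a Poisson process with intensity $\lambda$ and jump times $(T_i)_{i\ge1}$. Let $(X_i)_{i\ge0}$ be a stationary Markov chain with transition matrix $P$ and marginal law $\pi$, whose support is $\mathcal S\subset\{0,\dots,K\}^k$. At time $T_i$, queue $j$ receives a batch of $X_{ij}$ customers, which stays for a time $L_{ij}$. The arrival process, the chain and all the $L_{ij}$ are independent, and $G_j(u):=\PP(L_{ij}>u)$. The queue contents are
\begin{equation}\label{defZ}
Z_j(t)=\sum_{i=1}^{N_t}X_{ij}\ind_{[t<T_i+L_{ij}]},\qquad j=1,\dots,k .
\end{equation}
In insurance terms, $Z_j(t)$ counts the unreported claims in branch $j$. When $K=1$, the chain decides which queues admit each arrival.

Systems with a fixed number of parallel queues have been studied under a common background process \cite{MDT} and under simultaneous arrivals \cite{LP}. For a growing number of queues, the closest work we know is \cite{WHJSS}. It proves asymptotic independence in total variation for $o(N^{1/4})$ out of $N$ single server queues, when each job is sent to a small random set of servers. Independence arises there because the observed queues rarely share a job. In \eqref{defZ} they may share every job, and independence is a result of the infinite mean of the service times.

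Once independence fails, we measure the failure by the number of values that a hidden variable must take in order to restore it. This idea goes back to Wyner \cite{W}. Austin \cite{A} gives general decompositions into measures close to products, in a transportation distance weaker than total variation. Ma, Wu and Yang \cite{MWY} determine the order of the best finite approximation of Gaussian mixtures on the line.

We borrow two tools on sums of independent Bernoulli variables. One is the Charlier expansion, in the Parseval form developed by Zacharovas and Hwang \cite{ZH}. The other is the idea of covering such laws by matching power sums of their parameters, due to Daskalakis and Papadimitriou \cite{DP}. To our knowledge, neither the threshold nor the exponents obtained below were known for \eqref{defZ}, even without switching.

We write $\dtv$ for the total variation distance, between laws or between random elements. For laws on a countable set, $H^2(Q,Q'):=\sum_z(\sqrt{Q(z)}-\sqrt{Q'(z)})^2$. Recall that $\dtv\le H\le\sqrt2$ and that $H^2$ is subadditive over products. The Poisson law with mean $\mu$ is $\Po(\mu)$, and $x_+:=x\vee0$. The notation $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants.

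\subsection{Rescaling}
Fix $t>0$, $\lambda>0$, $\alpha\in(0,1)$ and $\gamma>0$, and put $\bar\gamma:=\gamma\wedge1$. As in \cite{R}, the $n$th system has parameters
\[
\lambda_n=\lambda n^\gamma,\qquad P_n=n^{-\gamma}P+(1-n^{-\gamma})I,\qquad L^{(n)}_{ij}=L_{ij}/n .
\]
The cases $\gamma>\alpha$, $\gamma=\alpha$ and $\gamma<\alpha$ are called fast arrivals, equilibrium and slow arrivals. We write $Z=(Z_1,\dots,Z_k)$ for the contents of the $n$th system at time $t$. Its modulating process $Y=\{X_{N_u},\ u\in[0,t]\}$ is a Markov chain with generator $\lambda(P-I)$.

The objects $k$, $K$, $P$ and $G_j$ may now depend on $n$. The assumption $G_j(u)\sim u^{-\alpha}$ of \cite{R} is then replaced by a uniform one: for some $c_0>0$,
\[
{\bf (H1)}\qquad c_0(1+u)^{-\alpha}\le G_j(u)\le c_0^{-1}(1+u)^{-\alpha}\quad\text{for all }u\ge0,\ j,\ n .
\]

Our main example is the \emph{replicated model}. Take a fixed system \eqref{defZ} with $d$ queues, whose service tails are equivalent to $u^{-\alpha}$. Replace each queue by a group of $m=m_n$ copies, which receive the same batches and draw their service times independently. Then $k=dm$ and {\bf (H1)} holds. We regard $Y$ as a process in $\{0,\dots,K\}^d$, whose law does not depend on $n$.

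The approximation under study is the \emph{decoupled vector}
\begin{equation}\label{defZhat}
\widehat Z_j:=\int_0^tY_j(t-v)\,\nu_j(dv),\qquad j=1,\dots,k .
\end{equation}
Here the $\nu_j$ are Poisson processes with intensities $\lambda n^\gamma G_j(nv)\,dv$, independent of each other and of $Y$. Let $Z^\infty$ be defined in the same way with the intensity $\lambda v^{-\alpha}dv$. For fixed $k$, this is the equilibrium limit in \cite[Corollary 4]{R}.

\section{Statement of results and organization of paper}

The first result gives the range of validity of \eqref{defZhat}. Put
\[
k_n^*:=\begin{cases} n^{\alpha}, & \alpha<1/2,\\ \sqrt n/\log n, & \alpha=1/2,\\ n^{\alpha-(2\alpha-1)\bar\gamma}, & \alpha>1/2 .\end{cases}
\]

\begin{theorem}\label{th1}
Assume {\bf (H1)}.
\begin{itemize}
\item {\bf Few queues:} If $k=o(k_n^*)$, then $\dtv\big((Y,Z),(Y,\widehat Z)\big)\to0$.
\item {\bf Many queues:} Suppose that, for some $c_1>0$ and all large $n$, there is a state $x$ with $\pi(x)\ge c_1$ such that $x_j=\max_{x'\in\mathcal S}x'_j\ge1$ for at least $c_1k_n^*$ indices $j$. Then $\liminf_n\dtv(Z,\widehat Z)>0$.
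\end{itemize}
\end{theorem}

Beyond $k_n^*$, one may try to repair \eqref{defZhat} by enlarging the environment and allowing other marginals. The second result gives the cost of any such repair.

Consider the replicated model with $K=1$. A \emph{path} $y$ is a possible trajectory of $Y$ with finitely many jumps, none of them at time $t$. For $\eps\in(0,1)$, let $\mathcal N_n(y,\eps)$ be the least integer $\mathcal N$ such that some mixture of $\mathcal N$ product probability measures on $\N^k$ is within total variation distance $\eps$ of the law of $Z$ given $Y=y$. The factors of these products are arbitrary. They need not be equal, and they may depend on $y$.

The path enters the answer through two integers,
\[
d_1:=\ind_{[y(t)\ne0]},\qquad d_2:=\dim\operatorname{span}\{y(u),\ u\in[0,t]\}-d_1 .
\]
For $r\ge1$ define
\[
\tilde\kappa_r:=r(\alpha+\gamma)-\gamma,\qquad \kappa_r:=\tilde\kappa_r-(2r\alpha-1)_+\bar\gamma .
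\]
We have $k_n^*=n^{\kappa_1+o(1)}$ and $\kappa_{r+1}-\kappa_r\ge\alpha+\gamma-2\alpha\bar\gamma>0$. Hence the following sums have finitely many nonzero terms:
\begin{align*}
\Phi^+&:=\frac12\sum_{r\ge1}\Big[d_1(\kappa-\kappa_r)_++d_2(\kappa-\tilde\kappa_r)_+\Big],\\
\Phi^-&:=\frac12\sum_{r\ge1}\Big[d_1\big(\min\{\kappa,r(\alpha+\gamma)\}-\kappa_r\big)_++d_2\big(\min\{\kappa,r(\alpha+\gamma)\}-\tilde\kappa_r\big)_+\Big].
\end{align*}

\begin{theorem}\label{th2}
Consider the replicated model with $K=1$, a common service tail $G(u)\sim u^{-\alpha}$, and $m=n^{\kappa+o(1)}$ for some $\kappa>0$. Fix a path $y$ and $\eps\in(0,1)$.
\begin{itemize}
\item {\bf Any service law:} One has
\begin{equation}\label{bounds}
n^{\Phi^-+o(1)}\le\mathcal N_n(y,\eps)\le n^{\Phi^++o(1)} .
\end{equation}
\item {\bf Smooth service laws:} One has $\mathcal N_n(y,\eps)=n^{\Phi^++o(1)}$ under the condition
\[
{\bf (H2)}\qquad G\text{ is absolutely continuous on some }[u_0,\infty),\text{ and }|G'(u)|\le Cu^{-1-\alpha}\text{ a.e. there}.
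\]
\item {\bf An extremal service law:} There is a tail $G(u)\sim u^{-\alpha}$, depending only on $\alpha$, for which $\mathcal N_n(y,\eps)=n^{\Phi^-+o(1)}$.
\end{itemize}
\end{theorem}

The exponents do not depend on $\eps$. For a smooth law, such as the Pareto law, the best possible error therefore passes from $1-o(1)$ to $o(1)$ as the exponent of the number of components crosses $\Phi^+$.

Suppose that $y$ is not identically zero. Then $\Phi^+$ is a convex, piecewise linear function of $\kappa$ with infinitely many break points. Since $\kappa_1\le\tilde\kappa_1<\alpha+\gamma$, we also have $\Phi^-=\Phi^+$ if and only if $\kappa\le\alpha+\gamma$. Thus the growth exponent of $\mathcal N_n$ depends on the service law only through $\alpha$ up to $n^{\alpha+\gamma}$ queues, and this fails for every larger power of $n$.

The proof of Theorem \ref{th1} also applies to the limit found in \cite{R}.

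\begin{cor}\label{cor}
Consider the replicated model, with any $K$ and with $\mathcal S\ne\{0\}$. Then $\dtv(Z,\widehat Z)\to0$ if and only if $k=o(k_n^*)$. If moreover $\gamma=\alpha$ and $G_j(u)=1\wedge u^{-\alpha}$ for all $j$, then $\dtv(Z,Z^\infty)\to0$ if and only if
\[
k=o(n^\alpha)\ \ (\alpha<\tfrac12),\qquad k=o(\sqrt n/\log n)\ \ (\alpha=\tfrac12),\qquad k=o(n^{2\alpha(1-\alpha)})\ \ (\alpha>\tfrac12).
\]
\end{cor}

The intuition is easiest for unit batches. Given the arrival epochs, the queues are $k$ independent copies of a sum of Bernoulli variables with parameters $p_i=G(n(t-T_i))$. The mean of this sum has order $\rho=n^{\gamma-\alpha}$. From $k$ copies one can estimate the power sum $\sum_ip_i^r$ with precision $\rho^{r/2}/\sqrt k$, and no better. When $k$ passes $n^{\kappa_r}$, this precision becomes finer than the random fluctuations of the power sum, which a hidden variable must then record. If the $p_i$ lie on a lattice of mesh about $n^{-\alpha}$, the $r$th power sum is known exactly once $k$ passes $n^{r(\alpha+\gamma)}$, and its cost stops growing.

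The proof of the lower bounds in Theorem \ref{th2} has two parts.
\begin{itemize}
\item Under any product measure, the empirical means of the first Charlier polynomials lie in one small cube, unless their empirical second moments are large.
\item Under the true law, these means determine the power sums up to a small error. A Fourier estimate then shows that each small cube has small probability.
\end{itemize}

Section \ref{sec:prelim} collects four lemmas. Theorem \ref{th1} and Corollary \ref{cor} are proved in Section \ref{sec:th1}. Section \ref{sec:upper} proves the upper bounds of Theorem \ref{th2} and constructs the extremal law, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:remark} discusses unit batches.

\section{Proofs of Theorems \ref{th1}, \ref{th2} and Corollary \ref{cor}}

\subsection{Preliminary results}\label{sec:prelim}
Throughout, $n$ is large and $c,C$ denote positive constants independent of $n$. Put
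\[
\rho:=n^{\gamma-\alpha},\qquad \tilde\sigma_r^2:=n^{\gamma-2r\alpha},\qquad
\sigma_r^2:=\tilde\sigma_r^2\,n^{(2r\alpha-1)_+\bar\gamma}(\log n)^{\ind_{[2r\alpha=1]}} .
\]
Then $\tilde\sigma_r\le\sigma_r$, and
\begin{equation}\label{scales}
\rho/\sigma_1^2=k_n^*,\qquad \rho^r/\sigma_r^2=n^{\kappa_r+o(1)},\qquad \rho^r/\tilde\sigma_r^2=n^{\tilde\kappa_r}.
\end{equation}
Both $\kappa_1$ and $\kappa_1+\gamma-\alpha=\gamma-(2\alpha-1)_+\bar\gamma$ are positive. So we can fix $\tau>0$ such that
\begin{equation}\label{tau}
n^{-\alpha}=o(\sigma_1),\qquad \sigma_1\le n^{-2\tau}\min(\rho,\sqrt\rho).
\end{equation}
Let $g(v):=(1+nv)^{-\alpha}$. For fixed $r$ and $h\in(0,1]$,
\begin{equation}\label{integrals}
n^\gamma\int_{hn^{-\gamma}}^tg(v)^{2r}dv\asymp\sigma_r^2,\qquad g(hn^{-\gamma})^r\le C\sigma_r,\qquad n^\gamma\int_0^{n^{-\gamma}}g(v)\,dv\le\frac{g(n^{-\gamma})}{1-\alpha}.
\end{equation}
The first relation is a direct integration. The second follows by restricting that integral to $[hn^{-\gamma},2hn^{-\gamma}]$. The third follows from $g(sv)\le s^{-\alpha}g(v)$ for $s\le1$.

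We now describe the law $\PP_y$ of the system given $Y=y$. In state $x$, arrivals that leave the state unchanged occur at rate $\lambda_nP_n(x,x)=\lambda n^\gamma-\lambda(1-P(x,x))$. Under $\PP_y$, the arrival epochs therefore consist of the jump times of $y$, which we call \emph{forced} arrivals, and of a Poisson process with rate in $[\lambda n^\gamma-\lambda,\lambda n^\gamma]$.

We record arrivals by their ages $V_i=t-T_i\in[0,t]$. A \emph{sojourn} is a maximal interval $I$ on which $v\mapsto y(t-v)$ is constant, and $x(I)$ is the value on it. The \emph{current} sojourn is the one containing $0$. A forced arrival lies at the right end of its sojourn. We set $\sigma_r(I):=\sigma_r$ for the current sojourn and $\sigma_r(I):=\tilde\sigma_r$ for the others. For a tail $G$ and a nonempty union $U$ of sojourns, put
\[
S_r(U):=\sum_{V_i\in U}G(nV_i)^r,\qquad \mu(U):=\lambda n^\gamma\int_UG(nv)\,dv,\qquad \eta(U):=|S_1(U)-\mu(U)|+\sqrt{S_2(U)} .
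\]

\begin{lemma}\label{lem:fluct}
Suppose that $G$ satisfies {\bf (H1)} and that all sojourns of $y$ have length at least $\delta$. For $h\in(0,1]$, let $A_h$ be the event that no age is smaller than $hn^{-\gamma}$. Then
\[
\mu(U)\asymp\rho,\qquad \PP_y(A_h)\ge1-\lambda h,\qquad \E_y[\eta(U)^2\mid A_h]\le C\sigma_1^2,
\]
with constants depending only on $\alpha,\gamma,\lambda,t,c_0,\delta,h$. Moreover, for each sojourn $I$ and each $r$, there are deterministic numbers $s_r(I)$, depending on $n$, such that $(S_r(I)-s_r(I))/\sigma_r(I)$ is tight.
\end{lemma}

\begin{proof}
The first two claims are immediate. There are at most $t/\delta$ forced arrivals, and their ages are at least $\delta$. They contribute a deterministic term $O(n^{-r\alpha})$ to $S_r(U)$.

Conditioning on $A_h$ amounts to removing the Poisson ages below $hn^{-\gamma}$. By Campbell's formula and \eqref{integrals}, the conditional variance of $S_1(U)$ and the conditional mean of $S_2(U)$ are $O(\sigma_1^2)$. Also,
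\[
\big|\E_y[S_1(U)\mid A_h]-\mu(U)\big|\le Cn^{-\alpha}+Cn^\gamma\int_0^{n^{-\gamma}}g(v)\,dv\le C\sigma_1 .
\]
This proves the third claim.

If $I$ is not current, its ages are at least $\delta$, so $S_r(I)$ has variance $O(\tilde\sigma_r^2)$. If $I$ is current, the ages above $n^{-\gamma}$ give a sum with variance $O(\sigma_r^2)$. The number of remaining ages is tight, and on $A_h$ each contributes $O(\sigma_r)$. As $h$ is arbitrary, tightness follows.
\end{proof}

The next lemma concerns the law $\mathsf B_p$ of a sum of independent Bernoulli variables with a finite family of parameters $p=(p_i)$. Its method is that of \cite{ZH}. Fix $\mu>0$ and write
\[
S_r=\sum_ip_i^r,\qquad \eta=|S_1-\mu|+\sqrt{S_2},\qquad u_1=\frac{S_1-\mu}{\sqrt\mu},\qquad u_r=\frac{S_r}{\mu^{r/2}}\quad(r\ge2).
\]
The Charlier polynomials $h_r$, defined by
\begin{equation}\label{charlier}
e^{-\mu w}(1+w)^z=\sum_{r\ge0}h_r(z)\frac{(\sqrt\mu\,w)^r}{\sqrt{r!}},
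\end{equation}
form an orthonormal basis of $L^2(\Po(\mu))$. Let $a_r=a_r(p):=\int h_r\,d\mathsf B_p$. We call $p$ \emph{$\beta$-regular} if $\eta\le\beta\min(\mu,\sqrt\mu)$.

\begin{lemma}\label{lem:charlier}
For every $p$, one has $H^2(\mathsf B_p,\Po(\mu))\le200\,\eta^2/\mu$. Further, let $R\ge1$ and $\beta\le1/10$, and let $p,p'$ be $\beta$-regular. Then, with constants depending only on $R$,
\begin{align}
\max_{r\le R}|a_r-a_r'|&\asymp\max_{r\le R}|u_r-u_r'|,\label{bilip}\\
\max_{r\le R}\int h_r^2\,d\mathsf B_p&\le C,\label{second}\\
H^2(\mathsf B_p,\mathsf B_{p'})&\le C\max_{r\le R}|u_r-u_r'|^2+C\beta^{2R}.\label{hell}
\end{align}
\end{lemma}

\begin{proof}
Put $\omega:=\eta/\sqrt\mu>0$, so that $|u_r|\le\omega^r$. Integrating \eqref{charlier} against $\mathsf B_p$ gives
\[
F(x):=\sum_{r\ge0}\frac{a_rx^r}{\sqrt{r!}}=e^{u_1x}\prod_i\Big(1+\frac{p_ix}{\sqrt\mu}\Big)e^{-p_ix/\sqrt\mu}.
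\]
Since $|(1+z)e^{-z}|\le e^{|z|^2/2}$ for complex $z$, we have $|F(x)|\le\exp(\omega|x|+\omega^2|x|^2/2)$. Cauchy's estimate on $|x|=\sqrt r/\omega$, together with $r!\le r^r$, yields
\begin{equation}\label{ar}
|a_r|\le(5\omega)^r .
\end{equation}
The density of $\mathsf B_p$ with respect to $\Po(\mu)$ is $f=1+\sum_{r\ge1}a_rh_r$. Hence $H^2(\mathsf B_p,\Po(\mu))\le\|f-1\|_2^2\le50\omega^2$ if $\omega\le1/10$. Otherwise $H^2\le2\le200\omega^2$. This proves the first claim.

Near $0$ we have $F(x)=\exp\big(\sum_{r\ge1}(-1)^{r-1}u_rx^r/r\big)$. So $a_r$ is a nonzero multiple of $u_r$ plus a polynomial in $u_1,\dots,u_{r-1}$, with coefficients independent of $\mu$. The map $(u_r)_{r\le R}\mapsto(a_r)_{r\le R}$ and its inverse are thus polynomial. For regular families both vectors lie in $[-1,1]^R$, which gives \eqref{bilip}.

For a regular family, \eqref{ar} implies
\begin{equation}\label{arreg}
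|a_r|\max(1,\mu^{-r/2})\le(5\beta)^r .
\end{equation}
Multiplying two copies of \eqref{charlier} and integrating, we get
\[
\sum_{r,r'\ge0}\frac{x^rx'^{r'}}{\sqrt{r!\,r'!}}\int h_rh_{r'}\,d\mathsf B_p=e^{xx'}F\Big(x+x'+\frac{xx'}{\sqrt\mu}\Big).
\]
The coefficient of $(xx')^r$ on the right is at most $C\sum_{s\le2r}|a_s|\max(1,\mu^{-s/2})$. With \eqref{arreg}, this proves \eqref{second}.

Where $f\ge1/2$ we have $(\sqrt f-\sqrt{f'})^2\le2(f-f')^2$, and everywhere $(\sqrt f-\sqrt{f'})^2\le1+(f-f')^2$. Therefore
\[
H^2(\mathsf B_p,\mathsf B_{p'})\le2\|f-f'\|_2^2+\Po(\mu)\{f<1/2\}.
\]
By Parseval's identity, \eqref{bilip} and \eqref{ar}, the first term is bounded by the right side of \eqref{hell}. For the second, let $W\sim\Po(\mu)$ and $|w|=\min(1,\mu^{-1/2})$. Then
\[
\E\big|e^{-\mu w}(1+w)^W\big|^{2R}=\exp\big\{\mu\big(|1+w|^{2R}-1-2R\operatorname{Re}w\big)\big\}\le e^{C\mu|w|^2}\le C .
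\]
Cauchy's formula on this circle and Minkowski's inequality give $\|h_r\|_{2R}\le C\max(1,\mu^{-r/2})$ for $r\le R$. By \eqref{arreg}, $\|\sum_{1\le r\le R}a_rh_r\|_{2R}\le C\beta$. Also $\|\sum_{r>R}a_rh_r\|_2^2\le C\beta^{2R}$. On $\{f<1/2\}$ one of these two sums exceeds $1/4$ in modulus. Markov's inequality then gives $\Po(\mu)\{f<1/2\}\le C\beta^{2R}$.
\end{proof}

The third lemma shows that the power sums are jointly spread over the ranges found in Lemma \ref{lem:fluct}.

\begin{lemma}\label{lem:small}
Let $G(u)\sim u^{-\alpha}$, let $I$ be a sojourn of a fixed path $y$, and fix $R$. Let $\Delta_1,\dots,\Delta_R\ge n^{-C}$ depend on $n$. Suppose either that {\bf (H2)} holds, or that $\Delta_r\ge n^{-r\alpha}$ for all $r$. Then
\[
\sup_{z\in\R^R}\PP_y\big(|S_r(I)-z_r|\le\Delta_r\text{ for all }r\le R\big)\le n^{o(1)}\prod_{r\le R}\min\Big(1,\frac{\Delta_r}{\sigma_r(I)}\Big).
\]
\end{lemma}

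\begin{proof}
Fix $w_1>0$ and $s_1>1$ with $[w_1,s_1w_1]\subset I$, and let $B_0:=\max(1,w_1^{-R})$.

\smallskip\noindent{\bf Step 1: A local estimate.} Let $\mathcal Q$ be the compact set of real polynomials $q(x)=\sum_{r=1}^Rq_rx^r$ with $\max_r|q_r|=1$, and put $\phi_u(s):=u^\alpha G(us)$. We claim that, for all large $u$ and all $q\in\mathcal Q$,
\begin{equation}\label{local}
\int_1^{s_1}\big\{1-\cos\big(Bq(\phi_u(s))\big)\big\}\,ds\ge c\min(1,B^2)
\end{equation}
holds for $0<B\le B_0$, and under {\bf (H2)} for all $B>0$.

Otherwise there is a sequence along which $u\to\infty$, $q\to q_\infty$ and $B\to B_\infty$, while the integral divided by $\min(1,B^2)$ tends to $0$. Now $\phi_u(s)\to s^{-\alpha}$ uniformly on $[1,s_1]$, and $q_\infty$ is not constant. If $B_\infty=0$, the ratio tends to $\frac12\int_1^{s_1}q_\infty(s^{-\alpha})^2ds>0$. If $0<B_\infty<\infty$, the integral tends to $\int_1^{s_1}\{1-\cos(B_\infty q_\infty(s^{-\alpha}))\}ds>0$.

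If $B_\infty=\infty$, then {\bf (H2)} holds and $|\phi_u'|\le C$. Choose a nondegenerate compact interval $J\subset(s_1^{-\alpha},1)$ on which $q_\infty'$ does not vanish. By a change of variable, the integral is eventually at least $C^{-1}\int_J\{1-\cos(Bq(x))\}dx$. Integration by parts shows that this tends to $|J|/C$. Each case gives a contradiction, so \eqref{local} holds.

\smallskip\noindent{\bf Step 2: Decay of the characteristic function.} The characteristic function $\varphi$ of $(S_r(I))_{r\le R}$ satisfies
\[
|\varphi(\theta)|\le e^{-\lambda\mathcal E(\theta)/2},\qquad \mathcal E(\theta):=n^\gamma\int_I\Big\{1-\cos\Big(\sum_{r\le R}\theta_rG(nv)^r\Big)\Big\}dv .
\]
Let $\Theta:=\prod_r[-1/\Delta_r,1/\Delta_r]$ and fix $\zeta>0$. Suppose that $\theta\in\Theta$ and that $|\theta_r|\ge n^\zeta/\sigma_r(I)$ for some $r$. We show that $\mathcal E(\theta)\ge n^c$, uniformly in such $\theta$.

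Put $B(w):=\max_{i\le R}|\theta_i|(nw)^{-i\alpha}$. If {\bf (H2)} is not assumed, the condition on the $\Delta_i$ gives $B(w_1)\le B_0$. By \eqref{local} with $u=nw$,
\begin{equation}\label{Ew}
\mathcal E(\theta)\ge c\,n^\gamma w\min(1,B(w)^2),
\end{equation}
provided that $[w,s_1w]\subset I$, that $nw$ is large, and that $B(w)\le B_0$ or {\bf (H2)} holds.

Suppose first that $I$ is not current, or that $2r\alpha\le1$. Then $\sigma_r(I)^2\le\tilde\sigma_r^2\log n$, so $n^\gamma B(w_1)^2\ge cn^{2\zeta}/\log n$. It suffices to apply \eqref{Ew} with $w=w_1$.

Suppose next that $I$ is current and $2r\alpha>1$. Let $\zeta':=\min(\bar\gamma/2,\zeta/(2R))$ and $w_0:=n^{\zeta'-\bar\gamma}$. Then $w_0\to0$ and $nw_0\to\infty$. Moreover,
\[
n^\gamma w_0\ge n^{\zeta'},\qquad n^\gamma w_0B(w_0)^2\ge\theta_r^2\sigma_r^2\,n^{-(2r\alpha-1)\zeta'}\ge n^\zeta .
\]
If {\bf (H2)} holds or $B(w_0)\le B_0$, apply \eqref{Ew} with $w=w_0$. Otherwise continuity gives some $w\in[w_0,w_1]$ with $B(w)=B_0\ge1$. At this point \eqref{Ew} yields $\mathcal E(\theta)\ge cn^{\zeta'}$.

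\smallskip\noindent{\bf Step 3: Conclusion.} Esseen's concentration inequality \cite[Lemma 7.17]{TV}, after rescaling each coordinate, bounds the probability in the lemma by $C\prod_r\Delta_r\int_\Theta|\varphi(\theta)|d\theta$. By Step 2, this is at most
\[
Cn^{R\zeta}\prod_{r\le R}\min\big(1,\Delta_r/\sigma_r(I)\big)+Ce^{-\lambda n^c/2}.
\]
The last term is negligible because $\Delta_r\ge n^{-C}$. Since $\zeta$ is arbitrary, the lemma follows.
\end{proof}

The last lemma lets us treat product measures without any moment assumption. It rests on the classical symmetrization argument for self-normalized sums.

\begin{lemma}\label{lem:prod}
Let $\xi_1,\dots,\xi_m$ be independent real random variables, and let $B,s>0$. There is $z\in\R$ such that
\[
\PP\Big(\sum_j\xi_j^2\le B^2,\ \Big|\sum_j\xi_j-z\Big|>sB\Big)\le2e^{-s^2/16}.
\]
\end{lemma}

\begin{proof}
Let $p_*$ be the infimum over $z$ of this probability, and let $\xi'$ be an independent copy of $\xi$. The differences $\xi_j-\xi'_j$ are independent and symmetric. Conditioning on their moduli and using Hoeffding's inequality,
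\[
\PP\Big(\Big|\sum_j(\xi_j-\xi_j')\Big|>\frac s2\|\xi-\xi'\|_2\Big)\le2e^{-s^2/8}.
\]
This event contains $\{\|\xi\|_2\le B,\ \|\xi'\|_2\le B,\ |\sum_j\xi_j-\sum_j\xi_j'|>sB\}$. Conditioning on $\xi'$, the latter has probability at least $p_*\PP(\|\xi'\|_2\le B)\ge p_*^2$. Hence $p_*\le\sqrt2\,e^{-s^2/16}$.
\end{proof}

\subsection{Proofs of Theorem \ref{th1} and Corollary \ref{cor}: The threshold}\label{sec:th1}

\noindent{\bf Step 1: Few queues.} Fix $h\in(0,1]$. The jump times of $Y$ can be realized among the points of a Poisson process of rate $\lambda$. Hence there is $\delta>0$, independent of $n$ and $P$, such that all sojourns have length at least $\delta$ with probability at least $1-h$. Fix such a path $y$.

Let $W_{I,j}$ count the arrivals with age in the sojourn $I$ for which $L_{ij}>nV_i$. Then
\[
Z_j=\sum_Ix_j(I)W_{I,j},\qquad \widehat Z_j=\sum_Ix_j(I)\nu_j(I).
\]
Write $\mu_j(I)$ and $\eta_j(I)$ for the quantities of Lemma \ref{lem:fluct} with $G=G_j$. The $\nu_j(I)$ are independent with laws $\Po(\mu_j(I))$. Given the ages, the $W_{I,j}$ are independent sums of Bernoulli variables with parameters $G_j(nV_i)$, $V_i\in I$. Convexity of $\dtv$, subadditivity of $H^2$, and Lemmas \ref{lem:fluct} and \ref{lem:charlier} bound the distance between the laws of $Z$ and $\widehat Z$ given $Y=y$ by
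\[
\lambda h+\Big(200\sum_{I,j}\frac{\E_y[\eta_j(I)^2\mid A_h]}{\mu_j(I)}\Big)^{1/2}\le\lambda h+C\sqrt{k/k_n^*}.
\]
The constant is uniform in $y$. Integrating over $y$, we find $\limsup_n\dtv((Y,Z),(Y,\widehat Z))\le(1+\lambda)h$. Letting $h\to0$ proves the first part of the theorem.

\smallskip\noindent{\bf Step 2: A test for many queues.} Let $\mathcal J$ be the set of indices in the second part of the theorem, and $k':=|\mathcal J|$. Define
\[
\Sigma:=\sum_{j\in\mathcal J}\frac{Z_j}{x_j},\qquad \widehat\Sigma:=\sum_{j\in\mathcal J}\frac{\widehat Z_j}{x_j},\qquad M:=\sum_{j\in\mathcal J}\E\,\nu_j([0,t])\asymp k'\rho .
\]
By \eqref{scales} and \eqref{tau}, $M\to\infty$. Since each $x_j$ is maximal, $\widehat\Sigma$ is bounded by a $\Po(M)$ variable. Writing $\Psi$ for the standard Gaussian tail, we get for every $z$
\begin{equation}\label{testhat}
\limsup_n\PP(\widehat\Sigma>M+z\sqrt M)\le\Psi(z).
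\end{equation}

The event that $Y$ stays at $x$ throughout $[0,t]$ has probability at least $c_1e^{-\lambda t}$. We condition on it. Given the ages, $\Sigma$ is then a sum of independent Bernoulli variables with mean $k'S$, where
\[
S:=\sum_i\bar G(nV_i),\qquad \bar G:=\frac1{k'}\sum_{j\in\mathcal J}G_j .
\]
The tail $\bar G$ satisfies {\bf (H1)}, and $\E S=M/k'+O(n^{-\alpha})=M/k'+o(\sigma_1)$.

Split $S=S'+S''$, where $S'$ collects the ages above $n^{-\gamma}$. By \eqref{integrals}, $\xi:=S'-\E S'$ has variance of order $\sigma_1^2$ and fourth cumulant $O(\sigma_1^4)$. H\"older's inequality gives
\[
2\E\xi_+=\E|\xi|\ge(\E\xi^2)^{3/2}(\E\xi^4)^{-1/2}\ge c\sigma_1 .
\]
By the Paley--Zygmund inequality, $\PP(\xi\ge c\sigma_1)\ge c$.

Next, $\E S''\le Cg(n^{-\gamma})$, each term of $S''$ is at least $c_0g(n^{-\gamma})$, and the number of terms is Poisson with mean tending to $\lambda$. Thus $\PP(S''\ge\E S'')\ge c$. The two parts are independent, and $k'\sigma_1/\sqrt M\asymp\sqrt{k'/k_n^*}\ge\sqrt{c_1}$. So there is $b>0$ such that
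\begin{equation}\label{shift}
\PP(k'S\ge M+b\sqrt M)\ge c .
\end{equation}

\smallskip\noindent{\bf Step 3: Comparing the tails.} Given the ages, the variance of $\Sigma$ is $k'S-\sum_{j\in\mathcal J}\sum_iG_j(nV_i)^2$. Here $\E|k'S-M|=O(k'\sigma_1)=o(M)$. The double sum has mean $o(M)$, because $\int_0^tg^2=o(n^{-\alpha})$. The conditional variance divided by $M$ therefore tends to $1$ in probability.

Apply the Berry--Esseen theorem given the ages, use \eqref{shift}, and remove the conditioning on $Y$. This gives
\[
\liminf_n\PP(\Sigma>M+z\sqrt M)\ge c\,\Psi(z-b),
\]
with $b$ and $c$ independent of $z$. As $\Psi(z-b)/\Psi(z)\to\infty$ when $z\to\infty$, we can choose $z$ with $c\Psi(z-b)>\Psi(z)$. Comparison with \eqref{testhat} completes the proof of Theorem \ref{th1}.

\smallskip\noindent{\bf Proof of Corollary \ref{cor}.} Choose a group that can receive a nonzero batch, and a state in which its batch is largest. If $k\ne o(k_n^*)$, Steps 2 and 3 apply to this group along a subsequence. Together with Step 1, this proves the first equivalence.

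For the second, note that Steps 1--3 remain valid if the means of the $\nu_j(I)$ are changed by $o(\sigma_1)$, uniformly in $j$ and $I$. When $\gamma=\alpha$ and $G_j(u)=1\wedge u^{-\alpha}$,
\[
\int_0^t|v^{-\alpha}-n^\alpha G_j(nv)|\,dv=O(n^{\alpha-1}).
\]
This is $o(\sigma_1)$, since $\sigma_1^{-2}=k_n^*=o(n^{2-2\alpha})$ at equilibrium. So $\widehat Z$ may be replaced by $Z^\infty$.\qed

\subsection{Proof of Theorem \ref{th2}: Upper bounds and the extremal law}\label{sec:upper}
We first fix notation for this section and the next. For a group $\ell\le d$, let $U_\ell$ be the union of the sojourns $I$ with $x_\ell(I)=1$. If $U_\ell$ is empty, the queues of this group are empty, and deleting them does not change $\mathcal N_n$. We may thus assume that no $U_\ell$ is empty; the case $y\equiv0$ is trivial.

Given the ages, $Z$ has the product law
\begin{equation}\label{product}
\bigotimes_{\ell\le d}\mathsf B_{p^\ell}^{\otimes m},\qquad p^\ell:=(G(nV_i))_{V_i\in U_\ell}.
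\end{equation}
We apply Lemma \ref{lem:charlier} to group $\ell$ with $\mu=\mu(U_\ell)\asymp\rho$ and $\beta=n^{-\tau}$. Fix $R$ such that $\kappa_{R+1}>\kappa$ and $2R\tau>\kappa$. For $r\le R$ put
\[
\mathbf S_r:=(S_r(U_\ell))_{\ell\le d}=\sum_IS_r(I)\,x(I),\qquad \delta_r:=\rho^{r/2}/\sqrt m .
\]

Let $D:=d_1+d_2$. Choose sojourns $I_1,\dots,I_D$ such that $x(I_1),\dots,x(I_D)$ is a basis of the span of the visited states. If $y(t)\ne0$, take $I_1$ to be the current sojourn. From \eqref{scales} and $n^{-r\alpha}=\rho^{r/2}n^{-r(\alpha+\gamma)/2}$ we obtain
\begin{equation}\label{volumes}
\prod_{i\le D}\prod_{r\le R}\Big(1\vee\frac{\sigma_r(I_i)}{\delta_r}\Big)=n^{\Phi^++o(1)},\qquad
\prod_{i\le D}\prod_{r\le R}\Big(1\vee\frac{\sigma_r(I_i)}{\delta_r\vee n^{-r\alpha}}\Big)=n^{\Phi^-+o(1)} .
\end{equation}

Fix $\zeta>0$. Let $\Omega_n$ be the set of configurations of ages such that every $p^\ell$ is $n^{-\tau}$-regular, and $|S_r(I)-s_r(I)|\le n^\zeta\sigma_r(I)$ for all $I$ and all $r\le R$. Lemma \ref{lem:fluct} and \eqref{tau} show that $\PP_y(\Omega_n)\to1$.

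\smallskip\noindent{\bf Step 1: Constructing the mixture.} For each $r\le R$, partition $\R^d$ into cubes of side $n^{-\zeta}\delta_r$. Put two configurations of $\Omega_n$ in the same class if, for every $r\le R$, their vectors $\mathbf S_r$ lie in the same cube. By \eqref{hell}, the squared Hellinger distance between their product laws \eqref{product} is then at most
\[
Cdm\big(n^{-2\zeta}/m+n^{-2R\tau}\big)=o(1).
\]
Choose one configuration in each class, and weight its product law by the probability of the class given $\Omega_n$. The resulting mixture is within $\PP_y(\Omega_n^c)+o(1)=o(1)$ of the law of $Z$. So $\mathcal N_n(y,\eps)$ is eventually at most the number of classes.

\smallskip\noindent{\bf Step 2: Counting the classes.} Expand every $x(I)$ in the chosen basis. On $\Omega_n$, the vector $\mathbf S_r$ lies in a deterministic translate of the parallelepiped
\[
\Big\{\sum_{i\le D}z_ix(I_i):\ |z_i|\le Cn^\zeta\sigma_r(I_i)\Big\}.
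\]
For any $\Delta>0$, the number of cubes in a grid of mesh $\Delta$ that meet this set is at most
\begin{equation}\label{count}
C\prod_{i\le D}\big(1\vee n^\zeta\sigma_r(I_i)/\Delta\big).
\end{equation}
Take $\Delta=n^{-\zeta}\delta_r$ and multiply over $r$. By \eqref{volumes}, there are at most $n^{\Phi^++2DR\zeta+o(1)}$ classes. As $\zeta$ is arbitrary, the upper bound in \eqref{bounds} follows.

\smallskip\noindent{\bf Step 3: The extremal law.} We round a Pareto tail to a slowly growing number of significant binary digits. Let
\begin{equation}\label{extremal}
\mathcal D:=\bigcup_{l\ge0}\Big([2^{-l-1},2^{-l}]\cap2^{-l-1-\lfloor\sqrt l\rfloor}\ZZ\Big),\qquad G(u):=\min\{p\in\mathcal D:\ p\ge(1+u)^{-\alpha}\}.
\end{equation}
This function is nonincreasing and right continuous, with $G(0)=1$. The relative rounding error in the $l$th dyadic interval is at most $2^{-\lfloor\sqrt l\rfloor}$. Hence $G$ is a tail function with $G(u)\sim u^{-\alpha}$.

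Let $l_n:=\lceil\alpha\log_2(1+nt)\rceil$ and $b_n:=2^{l_n+1+\lfloor\sqrt{l_n}\rfloor}=n^{\alpha+o(1)}$. All values of $G$ on $[0,nt]$ are multiples of $1/b_n$, so $\mathbf S_r\in b_n^{-r}\ZZ^d$. A cube of side $b_n^{-r}/2$ contains at most one point of this lattice. The number of values of $\mathbf S_r$ on $\Omega_n$ is thus bounded by \eqref{count} with $\Delta=b_n^{-r}/2$.

For each $r$, we may use the smaller of this bound and that of Step 2. The second identity in \eqref{volumes} then leaves at most $n^{\Phi^-+2DR\zeta+o(1)}$ classes. Hence $\mathcal N_n(y,\eps)\le n^{\Phi^-+o(1)}$ for the law \eqref{extremal}.

\subsection{Proof of Theorem \ref{th2}: Lower bounds}\label{sec:lower}
Let $\Phi:=\Phi^+$ if {\bf (H2)} holds, and $\Phi:=\Phi^-$ otherwise. It remains to prove that $\mathcal N_n(y,\eps)\ge n^{\Phi+o(1)}$.

Let $h_{\ell,r}$ be the $r$th Charlier polynomial with parameter $\mu(U_\ell)$. For $z=(z_{\ell j})\in\N^{d\times m}$, define $T(z)\in\R^{d\times R}$ and a set $\mathcal G$ by
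\[
T_{\ell,r}(z):=\frac1m\sum_{j\le m}h_{\ell,r}(z_{\ell j}),\qquad
\mathcal G:=\Big\{z:\ \sum_{j\le m}h_{\ell,r}(z_{\ell j})^2\le n^{2\zeta}m\ \text{ for all }\ell\le d,\ r\le R\Big\}.
\]
A \emph{small cube} is a closed cube in $\R^{d\times R}$ of side $2n^{2\zeta}/\sqrt m$.

\smallskip\noindent{\bf Step 1: Small cubes have small probability.} Let $\Omega_n'$ be the event that the ages belong to $\Omega_n$, that $Z\in\mathcal G$, and that $|T_{\ell,r}(Z)-a_r(p^\ell)|\le n^\zeta/\sqrt m$ for all $\ell,r$. Apply Markov's and Chebyshev's inequalities given the ages, using \eqref{product} and \eqref{second}. They show that $\PP_y(\Omega_n')\to1$.

Let $\mathcal C$ be a small cube. On $\Omega_n'\cap\{T(Z)\in\mathcal C\}$, the array $(a_r(p^\ell))_{\ell,r}$ lies in a deterministic set of diameter $Cn^{2\zeta}/\sqrt m$. By \eqref{bilip}, each $\mathbf S_r$ then lies in a deterministic set of diameter $Cn^{2\zeta}\delta_r$.

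To bound the probability of the latter event, condition on the ages outside $I_1,\dots,I_D$. Since the vectors $x(I_i)$ are linearly independent, each $S_r(I_i)$ must lie in a prescribed interval of length $Cn^{2\zeta}\delta_r$. The ages in distinct sojourns are independent. Apply Lemma \ref{lem:small} to each $I_i$, with $\Delta_r=Cn^{2\zeta}\delta_r$ under {\bf (H2)} and $\Delta_r=Cn^{2\zeta}(\delta_r\vee n^{-r\alpha})$ otherwise. By \eqref{volumes}, uniformly in $\mathcal C$,
\begin{equation}\label{cube}
\PP_y\big(\Omega_n'\cap\{T(Z)\in\mathcal C\}\big)\le n^{-\Phi+2DR\zeta+o(1)} .
\end{equation}

\smallskip\noindent{\bf Step 2: Each product measure accounts for one small cube.} Let $Q$ be a mixture of product measures $Q_1,\dots,Q_{\mathcal N}$. Under $Q_i$, apply Lemma \ref{lem:prod} to the variables $h_{\ell,r}(z_{\ell j})$, $j\le m$, with $B=n^\zeta\sqrt m$ and $s=n^\zeta$. Doing so for every $(\ell,r)$ gives a small cube $\mathcal C_i$ such that
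\[
Q_i\big(\mathcal G\cap\{T\notin\mathcal C_i\}\big)\le2dR\,e^{-n^{2\zeta}/16}.
\]
The set $\mathcal A:=\mathcal G\cap\{T\notin\bigcup_i\mathcal C_i\}$ therefore satisfies $Q(\mathcal A)=o(1)$, uniformly in $Q$.

\smallskip\noindent{\bf Step 3: Conclusion.} By \eqref{cube} and a union bound,
\[
\PP_y(Z\in\mathcal A)-Q(\mathcal A)\ge1-o(1)-\mathcal N\,n^{-\Phi+2DR\zeta+o(1)} .
\]
If $Q$ is within $\eps<1$ of the law of $Z$, this forces $\mathcal N\ge n^{\Phi-2DR\zeta+o(1)}$. Since $\zeta$ is arbitrary, Theorem \ref{th2} is proved.\qed

\section{A remark on the case of unit batches}\label{sec:remark}
Take $X_{ij}\equiv1$ and a common tail $G(u)\sim u^{-\alpha}$. The model then consists of $k$ M/G/$\infty$ queues with the same arrival epochs. There is no environment to condition on, and $d_1=1$, $d_2=0$.

The threshold cannot in general be read from second moments. The correlation between two queues is $\int_0^{nt}G^2/\int_0^{nt}G$, which has order $n^{\alpha-1}$ when $\alpha>1/2$. If also $\gamma<1$, then $k_n^*$ exceeds $n^{1-\alpha}$ by the factor $n^{(2\alpha-1)(1-\gamma)}$. In the range $n^{1-\alpha}\ll k\ll k_n^*$, the queues are asymptotically independent in total variation, although the variance of their sum divided by the sum of their variances tends to infinity.

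The exponents are simplest when $\alpha=\gamma=1/2$. Then $\kappa_r=r/2$, and
\[
\Phi^+=\frac12\sum_{r\ge1}\Big(\kappa-\frac r2\Big)_+,\qquad \Phi^-=\frac12\sum_{r\ge1}\Big(\min\{\kappa,r\}-\frac r2\Big)_+ .
\]
One product measure describes $o(\sqrt n/\log n)$ queues. For $n$ queues, $n^{1/4+o(1)}$ product measures are necessary and sufficient, whatever the tail $G(u)\sim u^{-1/2}$. For $n^2$ queues, the number is $n^{3/2+o(1)}$ for the Pareto law and $n^{1+o(1)}$ for its rounded version \eqref{extremal}, although the two tails are equivalent.

\end{document}
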